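# Worst-Case Departure from Normality in Pole Assignment of Descriptor Systems via Proportional Plus Derivative State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schur methods for robust pole assignment try to minimize a departure from normality of the closed-loop pencil. We ask how large the minimum can become when the system is fixed and the poles vary. Take a completely controllable descriptor system with $n$ states, $m<n$ inputs and normalized distance to uncontrollability $\delta$. A direct method assigns any poles, at most $m$ of them infinite, with a triangular Schur form of squared departure at most $(n-m)(\delta^{-2}-1)$ and with gains bounded independently of the poles. For real data, requiring real feedback multiplies $\delta^{-2}$ by at most $12m$. For one input, with complex poles and feedback allowed, we solve the minimax problem exactly: every such system has poles that force a squared departure of at least $n(\frac12+\frac13+\dots+\frac1n)$, and up to equivalence exactly one system never needs more. We also prove the sharp bound $\delta^2\le 1/\lceil n/m\rceil$, and show that the algorithm `DRSchurS` can miss the minimum by an exponential factor.

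## 1 Introduction

We study the descriptor system
$$E\dot x(t)=Ax(t)+Bu(t), \tag{1}$$
where $E,A$ are real or complex $n\times n$ matrices and $B$ is $n\times m$ of rank $m$, with $1\le m<n$. A proportional plus derivative state feedback (PD-SF) replaces the pencil $(A,E)$ by $(A+BF,E+BG)$. We always assume that (1) is completely controllable, that is, $[\beta A-\alpha E\ \ B]$ has rank $n$ whenever $(\alpha,\beta)\ne0$. A PD-SF can then produce a regular closed loop of index at most one with any prescribed poles, provided at most $m$ of them are infinite [3].

Write the poles as pairs $\lambda_j=(\alpha_j,\beta_j)$ with $|\alpha_j|^2+|\beta_j|^2=1$. A *Schur form* for the list $\mathfrak L=(\lambda_1,\dots,\lambda_n)$ is a decomposition
$$X^{-1}(A+BF)P=S,\qquad X^{-1}(E+BG)P=T, \tag{2}$$
in which $P$ is unitary, $X$ is nonsingular, and $S,T$ are upper triangular with $(S_{jj},T_{jj})=\lambda_j$. Its squared departure from normality is
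$$\Delta^2=\|\operatorname{offdiag}(S)\|_F^2+\|\operatorname{offdiag}(T)\|_F^2 .$$

Guo [9] adopts this measure of robustness on the strength of a Henrici-type theorem [6]. The algorithm `DRSchurS` of [9] reduces it one column at a time, following the methods of [4, 10] for standard systems. For real poles, $\Delta^2$ is the measure $\Delta_F^2$ of [9]. For conjugate pairs, [9] uses a real block form as a substitute for the triangular one. All our bounds refer to the triangular form.

These methods come with no estimate of the value they reach. Under proportional feedback, the formulas of Mehrmann and Xu [12] show that the gain and the eigenvector matrix depend strongly on the poles. It is therefore natural to ask how much harm the poles can do to $\Delta^2$.

Call $\mathfrak L$ *admissible* if it consists of finite poles, in any order, followed by at most $m$ infinite poles. Let $\Delta_*^2(\mathfrak L)$ be the infimum of $\Delta^2$ over all complex feedbacks giving index at most one and all their Schur forms for $\mathfrak L$. The *worst-case problem* is the following.

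*WC-PDSF:* How large is $\Omega=\sup_{\mathfrak L}\Delta_*^2(\mathfrak L)$, the supremum being over admissible lists? For given $n$ and $m$, which systems make $\Omega$ smallest?

We know of no earlier treatment of either question. Theorem 5 bounds $\Omega$, the gains and the condition number of $X$ independently of the poles, for every $m$. For $m=1$ the bound on $\Omega$ is sharp within a factor of two. With $H_n=1+\frac12+\dots+\frac1n$, Theorem 8 shows that the least value of $\Omega$ for $m=1$ is exactly $n(H_n-1)$. Up to equivalence it is attained only by
$$\Sigma_n:\qquad \sqrt{n-j}\;\dot x_j=\sqrt j\;x_{j+1}\quad(1\le j<n),\qquad \dot x_n=u .$$
For $m>1$, Theorem 9 determines the infimum of $\Omega$ only up to a factor $O(1+\log(n/m))$.

Several ingredients are classical. Unitary deflation was used for descriptor pole assignment by Miminis [13]. Lemma 3 adapts the familiar fact that a small block in the staircase form implies near uncontrollability [5, 14]. Lemma 7 is an instance of the Plücker formulas [8], and the equality case reflects the rigidity of the Veronese curve [2]. The upper bound for $\Sigma_n$ uses the Bombieri norm [1] and an identity of Reznick [15].

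Section 2 collects preliminaries. Section 3 gives the method and the upper bound, and Section 4 treats the minimax problem. Examples are worked out in Section 5, and Section 6 concludes.

## 2 Notations and Preliminaries

The null space of $M$ is $\mathcal N(M)$, its pseudoinverse is $M^\dagger$, and $\kappa_2(M)=\|M\|_2\|M^\dagger\|_2$. Put $k=n-m$. Let $B=Q_1R$ be a QR factorization, with $Q=[Q_1\ Q_2]$ unitary.

Feedback does not change the row space $\mathcal R_0$ of $Q_2^*[A\ E]$, which has dimension $k$. Let the rows of $[\hat A\ \hat E]$ be an orthonormal basis of $\mathcal R_0$. For $\theta=(\alpha,\beta)$ define
$$L(\theta)=\beta\hat A-\alpha\hat E,\qquad \delta=\min_{\|\theta\|=1}\sigma_k(L(\theta))>0 .$$
A pencil whose two coefficients, placed side by side, have orthonormal rows is called *normalized*, and $\delta$ is its *distance to uncontrollability*. Equivalently, $\delta$ is the minimum of $\|\beta r_A-\alpha r_E\|$ over unit rows $(r_A,r_E)\in\mathcal R_0$ and unit pairs $\theta$.

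Two systems are *equivalent* if their spaces $\mathcal R_0$ agree after a unitary change of state. This means that they differ by a PD-SF, a unitary change of state, and nonsingular transformations of the equations and inputs.

For a unit pair $\lambda=(\alpha_\lambda,\beta_\lambda)$, put $\lambda^\perp=(-\bar\beta_\lambda,\bar\alpha_\lambda)$ and $\ell_\lambda(\theta)=\beta\alpha_\lambda-\alpha\beta_\lambda$. We abbreviate $\ell_{\lambda_j}$ to $\ell_j$. Direct calculation gives
$$L(\lambda)L(\lambda)^*+L(\lambda^\perp)L(\lambda^\perp)^*=I, \tag{3}$$
$$L(\theta)p=\ell_\lambda(\theta)\,L(\lambda^\perp)p\qquad\text{for }p\in\mathcal N(L(\lambda)). \tag{4}$$

Since $L(\theta)$ always has full row rank, its Kronecker form [7] is a direct sum of $m$ bidiagonal blocks of sizes $(d_i-1)\times d_i$, with $\sum d_i=n$. The maximal minors of such a block are, up to sign, the monomials of degree $d_i-1$ in $\alpha,\beta$.

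Let $\mathcal P_s$ be the space of binary forms of degree $s$. In the *Bombieri norm* $\|\cdot\|_B$, scaled to suit our purpose, the monomials are orthogonal and $\|\alpha^i\beta^j\|_B^2=i!\,j!$. For $h\in\mathcal P_s$ one checks on monomials that
$$\|\partial_\alpha h\|_B^2+\|\partial_\beta h\|_B^2=s\|h\|_B^2,\qquad \|\alpha h\|_B^2+\|\beta h\|_B^2=(s+2)\|h\|_B^2 . \tag{5}$$

**Lemma 1.** *Let $q$ be a binary form, $f\in\mathcal P_s$, and $\lambda$ a unit pair. Put $\partial_\lambda=\alpha_\lambda\partial_\alpha+\beta_\lambda\partial_\beta$. Then*
$$\|q\,\partial_\lambda f\|_B^2\le s\,\|qf\|_B^2\qquad\text{and}\qquad\|\ell_\lambda f\|_B\ge\|f\|_B .$$

*Proof.* The adjoint of multiplication by $q$ is $\bar q(\partial)$, where the bar conjugates the coefficients. Expanding $\bar q(\partial)(qf)$ by the Leibniz rule and pairing with $f$ gives Reznick's identity
$$\|qf\|_B^2=\sum_\gamma\frac1{\gamma!}\|h_\gamma\|_B^2,\qquad h_\gamma=\overline{(\partial^\gamma q)}(\partial)f ,$$
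where $\gamma$ runs over multi-indices. Apply the identity to $\partial_\alpha f$ and to $\partial_\beta f$. Each $h_\gamma$ is homogeneous of degree at most $s$, so (5) yields
$$\|q\,\partial_\alpha f\|_B^2+\|q\,\partial_\beta f\|_B^2\le s\|qf\|_B^2 .$$
The first claim follows by the Cauchy–Schwarz inequality. For the second, take $q=\ell_\lambda$ and keep only the terms with $|\gamma|=1$. ∎

## 3 Bounding the departure via the generalized Schur form

### 3.1 The parametric solution

Put $c=\|[A\ E]\|_2$ and $\kappa_0=c/\sigma_k(Q_2^*[A\ E])$.

**Lemma 2.** *Let $P$ be unitary, and let $S,T$ be upper triangular with diagonal pairs $\lambda_j$. Let $\mathcal R$ be the row space of $Z=[SP^*\ \ TP^*]$. Then (2) holds for some $F,G,X$ if and only if $\mathcal R_0\subseteq\mathcal R$. In that case one can arrange that*
$$\|[F\ G]\|_2\le2c\|B^\dagger\|_2,\qquad \kappa_2(X)\le\kappa_0\,\kappa_2(Z).$$
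*If the system is real and $\mathcal R=\overline{\mathcal R}$, then $F,G$ can also be taken real.*

*Proof.* Multiplying (2) by $Q_2^*X$ proves necessity. Conversely, let the $m$ rows of $K$ be an orthonormal basis of $\mathcal R\ominus\mathcal R_0$, chosen real in the real case. Set
$$[F\ G]=R^{-1}\big(cK-Q_1^*[A\ E]\big). \tag{6}$$
The matrix $C=[A+BF\ \ E+BG]$ satisfies $Q_1^*C=cK$ and $Q_2^*C=Q_2^*[A\ E]$. Hence its row space is $\mathcal R$ and $\kappa_2(C)=\kappa_0$. Thus $C=XZ$ with $X=CZ^\dagger$ and $X^{-1}=ZC^\dagger$. Both bounds follow. ∎

In particular, equivalent systems have the same $\Delta_*^2$ and $\Omega$.

### 3.2 Assigning one pole

Let $p\in\mathcal N(L(\lambda))$ be a unit vector. We call $\rho=\|L(\lambda^\perp)p\|$ its *pivot*. If $\rho>0$, complete $p$ and $L(\lambda^\perp)p/\rho$ to unitary matrices $[p\ P_1]$ and $[u\ U_1]$. By (4),
$$[u\ U_1]^*L(\theta)[p\ P_1]=\begin{bmatrix}\rho\,\ell_\lambda(\theta)&*\\0&L_1(\theta)\end{bmatrix}. \tag{7}$$
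Because of the zero block, $L_1$ is again normalized, and its distance to uncontrollability is at least $\delta$.

**Lemma 3.** *For every $\lambda$, some unit vector in $\mathcal N(L(\lambda))$ has pivot at least $\delta$.*

*Proof.* The space $\mathcal S=\mathcal N(L(\lambda))$ has dimension $m$, so the restriction of $L$ to $\mathcal S^\perp$ is a square pencil. Its determinant vanishes at some unit pair $\theta$. Choose a unit vector $y$ such that $y^*L(\theta)$ vanishes on $\mathcal S^\perp$. Then (4) and $|\ell_\lambda(\theta)|\le1$ give
$$\delta\le\|y^*L(\theta)\|=\|y^*L(\theta)|_{\mathcal S}\|\le\|L(\lambda^\perp)|_{\mathcal S}\|_2 .\qquad∎$$

### 3.3 Assigning a conjugate pair

To keep the feedback real, the vectors for $\lambda$ and $\bar\lambda$ have to be chosen together.

**Lemma 4.** *Let $L$ be real with at least two rows, and let $\lambda$ be a non-real pole. Then $\lambda$ and $\bar\lambda$ can be deflated in turn so that the remaining pencil is real and both pivots are at least $\delta/\sqrt{12m}$. If $m=1$, both pivots are at least $\delta$.*

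*Proof.* Write $\mathcal S=\mathcal N(L(\lambda))$ and $\xi(w)=L(\lambda^\perp)w$. Suppose we deflate along $w\in\mathcal S$ with $\xi(w)\ne0$. By (4), $w\notin\bar{\mathcal S}$, so counting dimensions gives $\mathcal N(L_1(\bar\lambda))=P_1^*\bar{\mathcal S}$. For nonzero $v\in\mathcal S$, the direction $P_1^*\bar v$ has pivot
$$\frac{\|U_1^*\overline{\xi(v)}\|}{\|P_1^*\bar v\|}=\frac{\|\xi(w)\wedge\overline{\xi(v)}\|}{\|\xi(w)\|}\cdot\frac{\|w\|}{\|w\wedge\bar v\|}. \tag{8}$$
If $v=w$, the two deflated subspaces are spanned by $w,\bar w$ and by $\xi(w),\overline{\xi(w)}$. Their complements have real orthonormal bases, so the remaining pencil is real. It remains to choose $w$.

By the Takagi factorization [11], $\mathcal S$ has an orthonormal basis $v_1,\dots,v_m$ with $v_j^\top v_l=0$ for $j\ne l$. Number it so that $a=\|\xi(v_1)\|$ is the largest of the $\|\xi(v_l)\|$. Lemma 3 gives $a\ge\delta/\sqrt m$.

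After deflation along $v_1$, the vectors $P_1^*\bar v_l$ are mutually orthogonal. By Lemma 3 applied to $L_1$, one of these directions has pivot at least $\delta/\sqrt m$. If this happens for $l=1$, as it must when $m=1$, take $w=v_1$.

Otherwise $\|v_1\wedge\bar v_l\|=1$, and (8) gives $\|\xi(v_1)\wedge\overline{\xi(v_l)}\|\ge a\delta/\sqrt m$. Consider $w=v_1+\frac12e^{it}v_l$. The Fourier coefficient of $e^{-it}$ in $\xi(w)\wedge\overline{\xi(w)}$ is $\frac12\xi(v_1)\wedge\overline{\xi(v_l)}$. Hence for some real $t$,
$$\|\xi(w)\wedge\overline{\xi(w)}\|\ge\frac{a\delta}{2\sqrt m}.$$
Also $\|w\|=\sqrt5/2$, $\ a/2\le\|\xi(w)\|\le3a/2$, and $\|w\wedge\bar w\|\le\|w\|^2$. The first pivot is therefore at least $a/\sqrt5$. By (8), the second is at least $2\delta/(3\sqrt{5m})$. Both exceed $\delta/\sqrt{12m}$. ∎

### 3.4 Algorithm

**Algorithm 1.** *Input:* $A,E,B$ and an admissible list $\mathfrak L$. *Output:* $F,G$ and a Schur form.

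1. For $j=1,\dots,k$, deflate $\lambda_j$ from the current pencil as in (7), using a vector with the largest pivot $\rho_j$. Accumulate the transformations in unitary matrices $U$ and $P$.
2. For $j\le k$, let row $j$ of $[S\ T]$ be row $j$ of $U^*[\hat AP\ \ \hat EP]$ divided by $\rho_j$. For $j>k$, let it be $[\alpha_je_j^\top\ \ \beta_je_j^\top]$.
3. Working upwards, subtract from each row of $[S\ T]$ its orthogonal projection onto the span of the rows below it.
4. Compute $F,G$ from (6).

**Theorem 5.** *Let (1) be completely controllable and $\mathfrak L$ admissible. Algorithm 1 gives a regular closed loop of index at most one, with a Schur form for $\mathfrak L$, such that*
$$\Delta^2\le(n-m)(\varepsilon^{-2}-1),\qquad\kappa_2(X)\le\kappa_0/\varepsilon,\qquad\|[F\ G]\|_2\le2c\|B^\dagger\|_2, \tag{9}$$
*where $\varepsilon=\delta$.*

*Suppose that the system is real and that $\mathfrak L$ is self-conjugate, with conjugate poles adjacent. Then (9) can be achieved with real $F,G$. In this case $\varepsilon=\delta$ if $m=1$ or all finite poles are real, and $\varepsilon=\delta/\sqrt{12m}$ otherwise.*

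*Proof.* Lemma 3 gives $\rho_j\ge\varepsilon$. After Step 2, $S$ and $T$ are upper triangular with the required diagonals, and $\mathcal R_0\subseteq\mathcal R$. The first $k$ rows of $[S\ T]$ have norms $1/\rho_j$, and the others have norm one.

Step 3 preserves $\mathcal R$, the triangular form and the diagonals, and it lengthens no row. The final rows are mutually orthogonal, with norms between $1$ and $1/\varepsilon$. This proves the first inequality in (9), and Lemma 2 proves the other two. The rows of $T$ belonging to infinite poles vanish. Thus $\operatorname{rank}T$ is the number of finite poles, and the index is at most one.

In the real case, use real vectors for real or infinite poles, and use Lemma 4 for pairs within the first $k$ positions. For a pair within the last $m$ positions, choose the columns of $P$ so that $p_{j+1}=\bar p_j$.

There may also be a pair in positions $k,k+1$. The current pencil is then one real row $\beta r_A-\alpha r_E$, with $r_A,r_E$ independent. The vector $p_k$ lies in the plane spanned by $r_A^\top,r_E^\top$, and we take $p_{k+1}$ in that plane too. On this plane, taking the determinant with $\beta r_A-\alpha r_E$ maps the four-dimensional space of pencil rows onto $\mathcal P_2$. Rows $k$ and $k+1$ span the preimage of the multiples of $\ell_k\ell_{k+1}$, which is a self-conjugate space.

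Hence $\mathcal R=\overline{\mathcal R}$, and Lemma 2 gives real $F,G$. ∎

## 4 The minimax problem

### 4.1 Supporting lemmas for a single input

Let $m=1$, and let $v(\theta)$ be the column of signed maximal minors of $L(\theta)$. By the Kronecker form, its entries are a basis of $\mathcal P_{n-1}$. We identify a row vector $f\in\mathbb C^{1\times n}$ with the form $fv(\theta)$. The Euclidean norm then becomes a Hilbert norm $\|\cdot\|$ on $\mathcal P_{n-1}$.

For a pair $r=(r_A,r_E)$ of such forms, put $\pi(r)=\beta r_A-\alpha r_E\in\mathcal P_n$. Up to sign, $\pi(r)$ is the determinant of $L$ with the row $r$ appended. Therefore $\mathcal R_0\subseteq\ker\pi$, and comparing dimensions gives
$$\mathcal R_0=\ker\pi=\{(\alpha y,\beta y):y\in\mathcal P_{n-2}\}. \tag{10}$$
Thus systems with proportional norms are equivalent. For $\Sigma_n$, the entries of $v$ are a common multiple of $\alpha^{j-1}\beta^{n-j}/\sqrt{(j-1)!\,(n-j)!}$. After rescaling $v$, the norm of $\Sigma_n$ is $\|\cdot\|_B$.

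For any list of poles, put $q_j=\ell_1\cdots\ell_j$ and $\mathcal F_j=q_{j-1}\mathcal P_{n-j}$, with $q_0=1$ and $\mathcal F_{n+1}=0$. Let $\varphi_j=q_{j-1}f_j$ be a unit vector in the line $\mathcal F_j\ominus\mathcal F_{j+1}$. Then $f_j(\lambda_j)\ne0$, and
$$\mu_j:=|f_j(\lambda_j)|^{-2}=\min\{\|q_{j-1}f\|^2: f\in\mathcal P_{n-j},\ f(\lambda_j)=1\}.$$
For $j<n$ define
$$\nu_j=\left|\frac{f_j(\lambda_{j+1})}{f_{j+1}(\lambda_{j+1})}\right|^2 .$$
The numbers $\nu_j$ depend continuously on the list. If $\lambda_j=\lambda_{j+1}$, then $\nu_j=\mu_{j+1}/\mu_j$.

**Lemma 6.** *Let $m=1$. In every Schur form for $\mathfrak L$, the rows of $P^*$ are $\varphi_1,\dots,\varphi_n$ up to phases, and*
$$|\beta_{j+1}S_{j,j+1}-\alpha_{j+1}T_{j,j+1}|^2=\nu_j .$$
*Consequently $\Delta_*^2(\mathfrak L)\ge\sum_{j<n}\nu_j$.*

*Proof.* If $r\in\mathcal R$, then $L$ with $r$ appended is a constant matrix times $(\beta S-\alpha T)P^*$. So $\pi(r)$ is a scalar multiple of $q_n$. With $\psi_j$ denoting the rows of $P^*$, this gives
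$$\ell_j\psi_j+\sum_{i>j}(\beta S_{ji}-\alpha T_{ji})\psi_i\in\mathbb C\,q_n . \tag{11}$$
By downward induction, $q_{j-1}$ divides $\psi_j$. Hence $\psi_j,\dots,\psi_n$ is an orthonormal basis of $\mathcal F_j$, and we may take $\varphi_j=\psi_j$. Dividing (11) by $q_j$ and evaluating at $\lambda_{j+1}$ yields
$$f_j(\lambda_{j+1})+(\beta_{j+1}S_{j,j+1}-\alpha_{j+1}T_{j,j+1})f_{j+1}(\lambda_{j+1})=0 .$$
The last claim follows by the Cauchy–Schwarz inequality. ∎

**Note.** For $m=1$, the list determines $P$ up to phases and determines $\mathcal R=\pi^{-1}(\mathbb Cq_n)$. The only remaining freedom is to add to a row of $[S\ T]$ a combination of lower rows. Step 3 does this optimally, so Algorithm 1 attains $\Delta_*^2(\mathfrak L)$.

The next lemma gives a quantity that is the same for all systems. Let $d\sigma=dx\,dy/(\pi(1+|z|^2)^2)$, with $z=x+iy$, be the uniform probability measure on the Riemann sphere.

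**Lemma 7.** *Let $m=1$, and let $\nu_j(z)$ belong to the list in which every pole equals $z\in\mathbb C$. Then*
$$\int\frac{d\sigma(z)}{\nu_j(z)}=\frac{n-j}{j}\qquad(1\le j<n).$$

*Proof.* Put $t_i=(\alpha-z\beta)^i\beta^{n-1-i}$ for $0\le i<n$. Let $h_i$ be the squared distance from $t_i$ to the span of $t_{i+1},\dots,t_{n-1}$. The pole is represented by $(z,1)/\sqrt{1+|z|^2}$, so $\mu_j=(1+|z|^2)^{n-2j+1}h_{j-1}$. Therefore
$$\frac1{\nu_j(z)}=(1+|z|^2)^2\,\frac{h_{j-1}}{h_j}. \tag{12}$$

The vector $w(z)=t_j\wedge\dots\wedge t_{n-1}$ is polynomial in $z$ and never vanishes. By a unit triangular change of basis, it equals the exterior product of the $n-j$ forms obtained by multiplying the monomials of $\mathcal P_{n-1-j}$ by $(\alpha-z\beta)^j$. Its degree is therefore exactly $j(n-j)$.

Since $\partial_zt_i=-i\,t_{i-1}$, we have $w'=-j\,t_{j-1}\wedge t_{j+1}\wedge\dots\wedge t_{n-1}$. Hence
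$$\partial_z\partial_{\bar z}\log\|w\|^2=\frac{\operatorname{dist}(w',\mathbb Cw)^2}{\|w\|^2}=j^2\,\frac{h_{j-1}}{h_j}.$$
By Green's formula on large discs, the integral of the left side over $\mathbb C$ is $\pi\deg w=\pi j(n-j)$. Now use (12). ∎

### 4.2 The exact value for a single input

**Theorem 8.** *Let (1) be completely controllable with $m=1$, and allow complex poles and feedback.*

(a) *For some $z\in\mathbb C$ we have $\Delta_*^2(z,\dots,z)\ge n(H_n-1)$. In particular, $\Omega\ge n(H_n-1)$.*

(b) *$\Omega=n(H_n-1)$ if and only if the system is equivalent to $\Sigma_n$.*

(c) *$\delta^{-2}-1\le\Omega\le(n-1)(\delta^{-2}-1)$.*

*Proof.* (a) Lemma 7 and the Cauchy–Schwarz inequality give $\int\nu_j\,d\sigma\ge j/(n-j)$, with equality only if $\nu_j$ is constant. Moreover,
$$\sum_{j=1}^{n-1}\frac j{n-j}=n(H_n-1).$$
Lemma 6 now proves (a).

(b) Suppose that $\Omega=n(H_n-1)$. Then equality holds throughout the proof of (a), so $\nu_{n-1}\equiv n-1$. The proof of Lemma 7 with $j=n-1$ shows that
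$$\log\|(\alpha-z\beta)^{n-1}\|^2-(n-1)\log(1+|z|^2)$$
is harmonic on $\mathbb C$. It is also bounded, hence constant. Compare the coefficients of $z^i\bar z^l$ after exponentiating. The monomials are then orthogonal, and $\|\alpha^{n-1-i}\beta^i\|^2$ is proportional to $1/\binom{n-1}i$. The norm is thus a multiple of $\|\cdot\|_B$, and the system is equivalent to $\Sigma_n$.

Conversely, let the norm be $\|\cdot\|_B$, and fix an admissible list. Let $P^*$ have rows $\varphi_j=q_{j-1}f_j$. For $j<n$ put
$$y_j=\frac{q_{j-1}\,\partial_{\lambda_j}f_j}{n-j},\qquad r_j=(\alpha y_j,\beta y_j),$$
and put $r_n=(\alpha_n\varphi_n,\beta_n\varphi_n)$.

Euler's identity gives $(\partial_{\lambda_j}f_j)(\lambda_j)=(n-j)f_j(\lambda_j)$. Hence $\alpha y_j-\alpha_j\varphi_j$ and $\beta y_j-\beta_j\varphi_j$ lie in $\mathcal F_{j+1}$. In the basis $\varphi_1,\dots,\varphi_n$, the rows $r_j$ therefore form an upper triangular pair $(S,T)$ with diagonal $\mathfrak L$. By (10), the first $n-1$ rows span $\mathcal R_0$, so this is a Schur form by Lemma 2. There is at most one infinite pole, so the index is at most one.

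By (5) and Lemma 1,
$$\|r_j\|^2=n\|y_j\|_B^2\le\frac n{n-j}\|\varphi_j\|_B^2=\frac n{n-j}\qquad(j<n).$$
Row $j<n$ thus contributes at most $j/(n-j)$ to $\Delta^2$, and the last row contributes nothing. Hence $\Omega\le n(H_n-1)$.

(c) The upper bound is Theorem 5. For the lower bound, choose a unit row $(\alpha y,\beta y)\in\mathcal R_0$ and a unit pair $\theta$ with $\|\ell_\theta y\|=\delta$. Then $\|\ell_{\theta^\perp}y\|^2=1-\delta^2$. Take the list consisting of the $n-2$ zeros of $y$, followed by $\theta^\perp$ twice. Since $\ell_\theta(\theta^\perp)=1$,
$$\nu_{n-1}=\frac{\mu_n}{\mu_{n-1}}\ge\frac{\|\ell_{\theta^\perp}y\|^2}{\|\ell_\theta y\|^2}=\delta^{-2}-1 .$$
Approximate this list by lists of finite poles and apply Lemma 6. ∎

**Note.** The minimax value is not caused by repeated poles or by a poor ordering. By continuity of the $\nu_j$, distinct poles near the point $z$ in (a) force $\Delta_*^2\ge n(H_n-1)-\eta$ in every order, with $\eta>0$ as small as we please. Also, for $\Sigma_n$ and self-conjugate poles, the space $\pi^{-1}(\mathbb Cq_n)$ is self-conjugate. The upper bound in (b) is then achieved by real feedback.

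### 4.3 Several inputs

**Theorem 9.** *Let $1\le m<n$ and $d=\lceil n/m\rceil$, and allow complex poles and feedback. Over all completely controllable systems of these dimensions,*
$$\max\delta^2=\frac1d,\qquad (n-m)\log2\le\inf\Omega\le(n-m)H_{d-1}.$$

*Proof.* First let $m=1$. By Lemma 7, $\nu_{n-1}(z)\ge n-1$ for some $z$. Each row produced by Algorithm 1 has an off-diagonal part of squared norm at most $\delta^{-2}-1$. Lemma 6 gives $\nu_{n-1}(z)\le\delta^{-2}-1$, so $\delta^2\le1/n$.

For general $m$, some Kronecker block has $d_1\ge d$ columns. Its rows span a subspace of $\mathcal R_0$ of dimension $d_1-1$, whose components $r_A,r_E$ lie in a space of dimension $d_1$. In orthonormal bases this is a normalized single-input pencil, with distance to uncontrollability at least $\delta$. Hence $\delta^2\le1/d_1\le1/d$.

Next take the direct sum of $\Sigma_{d_1},\dots,\Sigma_{d_m}$, where $\sum d_i=n$ and $1\le d_i\le d$. By (5) and Lemma 1, a unit row $(\alpha y,\beta y)$ of block $i$ satisfies $\|\ell_\theta y\|_B^2\ge\|y\|_B^2=1/d_i$. So the direct sum has $\delta^2=1/d$.

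Given an admissible list, assign to each block one of the last $m$ poles and $d_i-1$ of the others, keeping their order. Interleaving the Schur forms of Theorem 8(b) gives
$$\Delta^2\le\sum_i d_i(H_{d_i}-1)\le\sum_i(d_i-1)H_{d_i-1}\le(n-m)H_{d-1}.$$

For the lower bound, take any Schur form in which all poles equal $\lambda$, and let $Z$ be as in Lemma 2. Choose $Y$ so that $YZ$ has orthonormal rows, the first $k$ being $[\hat A\ \hat E]$. At $\lambda^\perp$, the pencil with coefficients $Z$ is a unit triangular matrix times $P^*$. Hadamard's inequality, in block form, therefore gives $|\det Y|^2\le\det\big(L(\lambda^\perp)L(\lambda^\perp)^*\big)$.

On the other hand, $|\det Y|^{-2}=\det(ZZ^*)$, and the last row of $Z$ has norm one. The Hadamard and arithmetic–geometric mean inequalities yield
$$\Big(1+\frac{\Delta^2}{n-1}\Big)^{n-1}\ge\frac1{\det\big(L(\lambda^\perp)L(\lambda^\perp)^*\big)}. \tag{13}$$
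By (3), for one of the poles $1$ and $-1$ the matrix on the right has trace at most $k/2$, and hence determinant at most $2^{-k}$. For that pole, $\Delta^2\ge k\log2$. ∎

## 5 Examples

**Example 1 (sharpness of Theorem 5).** For a positive vector $b$ and small $\tau>0$, consider
$$\tau b_j\dot x_j=x_{j+1}\quad(j<n),\qquad\dot x_n=u .$$
The open loop is triangular with all poles at $0$. By Lemma 6,
$$\Delta_*^2(0,\dots,0)=\tau^{-2}\sum_j b_j^{-2}.$$
Put $M_b(z)=z[0\ \ I]-[\operatorname{diag}(b)\ \ 0]$ and $s(b)=\inf_z\sigma_{\min}(M_b(z))$. Up to row factors that tend to one, $L(\theta)=\beta[0\ \ I]-\alpha\tau[\operatorname{diag}(b)\ \ 0]$. The least singular value of this matrix is at least $\sqrt\tau-O(\tau)$ if $|\beta|\ge\sqrt\tau$, and at least $\tau\sqrt{1-\tau}\,s(b)$ otherwise. Hence $\liminf_{\tau\to0}\delta/\tau\ge s(b)$.

We claim that $\liminf_{K\to\infty}s(1,K,b)\ge\min\{1,s(b)\}$, with $s=1$ for the empty vector. For a unit row $y=(y_1,y_2,y')$,
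$$\|yM_{(1,K,b)}(z)\|^2=|y_1|^2+|zy_1-Ky_2|^2+\|zy_2e_1^\top+y'M_b(z)\|^2 .$$
Consider a sequence with $K\to\infty$ along which this sum stays bounded, and pass to a subsequence. If $z$ is bounded, then $y_2\to0$, and the first and last terms give the claim. If $z\to\infty$, the last term forces $(y_2,y')\to0$, and the first term gives the claim.

Starting from the empty vector or from $(1)$, we obtain vectors $b$ of length $n-1$ with $\lfloor n/2\rfloor$ entries equal to one and $s(b)\ge1-\eta$, for any $\eta>0$. Thus, over single-input systems,
$$\lfloor n/2\rfloor\le\sup\delta^2\Omega\le n-1 .$$

For $m>1$, use such a chain with $n-m+1$ states and add $m-1$ directly actuated states. Inequality (13) at the pole $0$ shows that the exponent $2$ of $1/\delta$ in Theorem 5 cannot be lowered below $2(n-m)/(n-1)$.

**Example 2 (an exponential gap for `DRSchurS`).** Consider
$$\sqrt{n-j}\;\dot x_j=4\sqrt j\;x_{j+1}\quad(j<n),\qquad\dot x_n=u .$$
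Take a Schur form of $\Sigma_n$ for the poles divided by four. Multiply $S$ by four and renormalize the rows. This gives $\Delta_*^2\le16n(H_n-1)$ for every admissible list, and Algorithm 1 attains $\Delta_*^2$.

Now run `DRSchurS` with all poles equal to $-1$, represented by $(\alpha,\beta)=(-1,1)/\sqrt2$. At each step it minimizes $\|v_S\|^2+\|v_T\|^2$, where $v_S,v_T$ are the new off-diagonal columns and the new column of $X$ is among the unknowns. Adding to that column a combination of the earlier ones, with coefficient vector $g$, changes $(v_S,v_T)$ to $(v_S-\alpha g,\,v_T-\beta g)$. At the minimum, therefore, $v_S=v_T$.

Hence $T-S=\sqrt2\,I$. With $A_c=(E+BG)^{-1}(A+BF)$ we obtain
$$\Delta=\|(T-S)^{-1}(T+S)\|_F=\|2(I-A_c)^{-1}-I\|_F .$$
The matrix $A_c$ is lower Hessenberg, its superdiagonal entries have product $4^{n-1}$, and $\det(I-A_c)=2^n$. So the $(1,n)$ entry of $(I-A_c)^{-1}$ is $2^{n-2}$, and $\Delta^2\ge4^{n-1}$. For $n=30$, `DRSchurS` returns more than $10^{17}$ in exact arithmetic, while the minimum is below $1440$.

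**Example 3 (the role of the derivative term).** Assign all poles of $\Sigma_n$ to $-1$ with $G=0$. The vector with entries $v_j=\binom{n-1}{j-1}^{1/2}$ satisfies $(I-A_c)v=(1-Fv)e_n$. As in Example 2, the $(1,n)$ entry of $(I-A_c)^{-1}$ is $2^{-n}$. Hence $1-Fv=2^n$, and
$$\|F\|_2\ge(2^n-1)\,2^{-(n-1)/2}.$$
With a PD-SF, Theorem 5 assigns the same poles with $\|[F\ G]\|_2\le2\sqrt n$.

## 6 Conclusions

For completely controllable systems, a PD-SF keeps the departure from normality, the gains and the condition number of $X$ bounded uniformly in the poles. With one input and complex poles, the least possible worst case is exactly $n(H_n-1)$, and $\Sigma_n$ is the only extremal system up to equivalence. These bounds also cover closed loops consisting of one Jordan block, so a moderate value of $\Delta^2$ does not certify well-conditioned poles.

Three questions remain open. We have not determined the minimax value when the poles must be self-conjugate. We do not know whether the logarithmic factor in Theorem 9 is needed for $m\ge2$. Finally, the strongly controllable systems admitted in [9] can have $\delta=0$, and our bounds do not cover those.

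## References

[1] B. Beauzamy, E. Bombieri, P. Enflo, H. L. Montgomery. Products of polynomials in many variables. *J. Number Theory* 36 (1990), 219–245.

[2] J. Bolton, G. R. Jensen, M. Rigoli, L. M. Woodward. On conformal minimal immersions of $S^2$ into $\mathbb CP^n$. *Math. Ann.* 279 (1988), 599–620.

[3] A. Bunse-Gerstner, V. Mehrmann, N. K. Nichols. Regularization of descriptor systems by derivative and proportional state feedback. *SIAM J. Matrix Anal. Appl.* 13 (1992), 46–67.

[4] E. K.-W. Chu. Pole assignment via the Schur form. *Systems Control Lett.* 56 (2007), 303–314.

[5] R. Eising. Between controllable and uncontrollable. *Systems Control Lett.* 4 (1984), 263–264.

[6] L. Elsner, J.-G. Sun. Perturbation theorems for the generalized eigenvalue problem. *Linear Algebra Appl.* 48 (1982), 341–357.

[7] F. R. Gantmacher. *The Theory of Matrices*, Vol. 2. Chelsea, 1959.

[8] P. Griffiths, J. Harris. *Principles of Algebraic Geometry*. Wiley, 1978.

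[9] Z.-C. Guo. Schur method for robust pole assignment of descriptor systems via proportional plus derivative state feedback. arXiv:1608.06422, 2016.

[10] Z.-C. Guo, Y.-F. Cai, J. Qian, S.-F. Xu. A modified Schur method for robust pole assignment in state feedback control. *Automatica* 52 (2015), 334–339.

[11] R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[12] V. Mehrmann, H. Xu. An analysis of the pole placement problem, I and II. *Electron. Trans. Numer. Anal.* 4 (1996), 89–105, and 5 (1997), 77–97.

[13] G. Miminis. Deflation in eigenvalue assignment of descriptor systems using state feedback. *IEEE Trans. Automat. Control* 38 (1993).

[14] C. C. Paige. Properties of numerical algorithms related to computing controllability. *IEEE Trans. Automat. Control* 26 (1981), 130–138.

[15] B. Reznick. An inequality for products of polynomials. *Proc. Amer. Math. Soc.* 117 (1993), 1063–1073.
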